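# Cutoff Rates Are a Complete Invariant for Regular Nonsingular Markov Hypothesis Testing Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Csiszár's $\beta$-cutoff rates describe the support lines of the error exponent function of a binary test. Alajaji, Chen and Rached showed that the forward cutoff rates of sources with memory are Rényi divergence rates.

In this work, we show that for a large class of Markov sources these rates determine the testing problem itself. We consider *regular* problems: stationary Markov sources on arbitrary alphabets, with a bounded one-step log-likelihood ratio and two-sided uniform mixing. Two problems are *equivalent* if each can be converted into the other, exactly and symbol for symbol, by a stationary channel that does not know the hypothesis and reads a random window of finite mean. We prove that equivalent regular problems have the same cutoff rates.

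Conversely, suppose that two regular problems are *nonsingular*, meaning that the log-likelihood ratio of some block, given its end symbols, has an absolutely continuous component. If their forward cutoff rates agree on an interval of $\beta$, then they are equivalent, and the windows can be given exponential tails. Without nonsingularity, and in particular on finite alphabets, this holds once an arbitrarily weak continuous observation is attached to both problems. Examples show that unbounded windows are needed and that this converse fails if either assumption is dropped.

**Index Terms:** Hypothesis testing, $\beta$-cutoff rates, $\alpha$-divergence rate, Markov sources, comparison of experiments, finitary coding.

## 1 Introduction

In [5], Csiszár identified the $\beta$-cutoff rate for testing between independent and identically distributed (i.i.d.) sources with the Rényi divergence of order $1/(1-\beta)$. Alajaji, Chen and Rached [1] extended the forward formula to arbitrary sources with memory, and the reverse formula under additional conditions. For finite Markov sources, the resulting divergence rate is given by a Perron eigenvalue [16].

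We ask how much of a testing problem these rates retain. For i.i.d. sources the answer is classical. The Rényi divergences determine the law of the likelihood ratio, and hence the experiment up to Blackwell equivalence [2], [6]. With memory this argument fails. The rates retain only the top eigenvalue of a family of operators, and problems with equal rates can have different likelihood ratio laws on finite blocks. Mu, Pomatto, Strack and Tamuz [12] compared large i.i.d. samples under strict inequalities between Rényi divergences. Vrana [18] extended asymptotic comparisons, which allow a sublinear slack, to a class of sequences that includes finite Markov chains with positive transitions. These results do not give exact conversion in both directions when the rates are equal.

We prove that two regular nonsingular Markov problems have the same cutoff rates if and only if they can be converted into each other exactly by stationary channels with windows of finite mean. For example, two independent records of such a problem are equivalent to one record observed twice as fast. For all regular problems, the same characterization holds in the presence of an auxiliary continuous observation, which the channels return with its law unchanged.

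The closest earlier work is in ergodic theory. Keane and Smorodinsky [9] classified mixing finite Markov chains by entropy under finitary isomorphism. Parry [14], Krieger [10] and Schmidt [17] found further invariants when the windows have finite mean, one of which amounts to the family of Rényi entropy rates. The question of their completeness is studied in [15], [11], [7] and [3, Section 9]. It concerns deterministic invertible codes for one source on a finite alphabet, and we neither use nor address it. Here the alphabets are arbitrary, one randomized channel must serve two hypotheses, and the two channels need not invert each other.

We borrow three ideas. Regeneration is obtained by splitting, as in Ney and Nummelin [13]. Comparing log-likelihood sums on the scale $\sqrt n$ follows Harvey and Peres [8]. Coding between return times with matching generating functions is in the spirit of [4] and [7]. The main step is a positivity lemma for renewal measures (Lemma 6), which must hold even at the extreme values of the likelihood ratio.

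Section 2 gives the definitions, and Section 3 proves that the cutoff rates are invariants. Section 4 reduces a testing problem to a renewal process, and Section 5 proves completeness. Examples and conclusions follow in Sections 6 and 7.

## 2 Markov Testing Problems and Finitary Channels

A *testing problem* $\mathcal T$ consists of two stationary Markov sources $(X_i)_{i\in\mathbb Z}$ on a standard Borel alphabet $\mathcal X$. The null hypothesis has kernel $P$. The alternative has kernel $Q$ and marginal $\pi_Q$, and
$$P(x,dy)=e^{\ell(x,y)}Q(x,dy).$$
We write $\ell_{i,j}=\sum_{i<k\le j}\ell(X_{k-1},X_k)$ and $\ell_n=\ell_{0,n}$. The Kullback–Leibler rate is $D=\mathbb E_P\,\ell_1$.

**Definition 1** The problem is *regular* if there are $b,c>0$ and $m\ge1$ such that
$$|\ell|\le b,\qquad c\,\pi_Q\le Q^m(x,\cdot)\le c^{-1}\pi_Q\quad\text{for all }x. \tag{1}$$
It is *nonsingular* if, for some $n$ and with positive probability, the conditional law of $\ell_n$ given $(X_0,X_n)$ is not singular with respect to Lebesgue measure.

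Two irreducible aperiodic finite chains with the same allowed transitions form a regular problem. So do two chains of any finite order, written in overlapping blocks, whose transition densities are bounded away from $0$ and $\infty$.

For real $t$, put
$$A_t(x,dy)=e^{t\ell(x,y)}Q(x,dy),\qquad K=K(t)=e^{1+|t|}.$$
Throughout, $C$ denotes a positive constant that may change from line to line. It never depends on $t$, on a block length, or on the integer $k$ of Section 5.

Let $\mathcal T$ be regular. By (1), $A_t^m(x,\cdot)$ is within factors $K^{\pm C}$ of $\pi_Q$. Hence the supremum and infimum over $x$ of $A_t^n(x,\mathcal X)$ have ratio at most $K^C$. The former is submultiplicative and the latter supermultiplicative. They therefore have a common growth rate $\lambda(t)$, and
$$
\begin{aligned}
K^{-C}\lambda(t)^n&\le A_t^n(x,\mathcal X)\le K^C\lambda(t)^n &&(n\ge0),\\
K^{-C}\lambda(t)^n\pi_Q&\le A_t^n(x,\cdot)\le K^C\lambda(t)^n\pi_Q &&(n\ge m).
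\end{aligned}\tag{2}
$$
The function $\Lambda=\log\lambda$ is convex and $b$-Lipschitz, and $\Lambda(0)=\Lambda(1)=0$. Taking $t=1$ shows that the two stationary marginals are within constant factors of each other.

**Definition 2** [5] Let $D_e(E)$ be the best type 1 error exponent among tests whose type 2 error exponent is at least $E$. For $\beta<0$, the *forward $\beta$-cutoff rate* $R_0^{(f)}(\beta)$ is the supremum of the $R_0\ge0$ such that $D_e(E)\ge\beta(E-R_0)$ for all $E>0$.

**Proposition 1** [1, Theorem 1] *For arbitrary sources, $R_0^{(f)}(\beta)$ is the lower limit of the normalized $n$-dimensional Rényi divergence of order $\alpha=1/(1-\beta)$.*

This is stated in [1] for countable and continuous alphabets, and it depends only on the law of the likelihood ratio. For a regular problem, (2) gives
$$R_0^{(f)}(\beta)=\frac{\Lambda(\alpha)}{\alpha-1},\qquad \alpha=\frac1{1-\beta}. \tag{3}$$

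Objects belonging to a second problem $\tilde{\mathcal T}$ carry a tilde.

**Definition 3** Let $Z_i=(X_i,U_i)$, where the $U_i$ are i.i.d. uniform and independent of $X$. A *finitary channel* is a pair of measurable functions $Y_0(Z)\in\tilde{\mathcal X}$ and $N(Z)\in\{0,1,\dots,\infty\}$ with two properties:

- The event $\{N\le n\}$, and the value of $Y_0$ on it, depend only on $Z_{-n},\dots,Z_n$.
- $N<\infty$ almost surely under both hypotheses.

Shifting defines $Y_i$, $N_i$ and the *window* $[i-N_i,i+N_i]$ of site $i$. The channel *converts* $\mathcal T$ into $\tilde{\mathcal T}$ if, under each hypothesis of $\mathcal T$, the process $Y$ has exactly the law of the corresponding source of $\tilde{\mathcal T}$. Two problems are *equivalent* if each is converted into the other by a channel with $\mathbb EN<\infty$ under both hypotheses.

## 3 Invariance of the $\beta$-Cutoff Rates

Cutoff rates are governed by exponentially rare events, on which a window can be very long. Their invariance therefore does not follow directly from data processing. We first show that a channel preserving $D$ must preserve local changes of the log-likelihood ratio exactly.

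Probabilities in this section refer to the null hypothesis unless indicated. Put
$$g_i=\ell(X_{i-1},X_i)-\tilde\ell(Y_{i-1},Y_i),\qquad S_{i,j}=\sum_{i<k\le j}g_k,\qquad \delta_d=2\sum_{j>d}\Pr\{N\ge j\}.$$

**Lemma 1** *Let a channel with $\mathbb EN<\infty$ convert a regular problem $\mathcal T$ into a regular problem $\tilde{\mathcal T}$.*

*a) The negative parts of $S_{0,n}$, $n\ge1$, are tight, and $\tilde D\le D$.*

*b) Suppose that $\tilde D=D$. Fix $n\ge2$, and obtain $Z^*$ from $Z$ by independently resampling $Z_1,\dots,Z_{n-1}$ given all other coordinates. Then, almost surely, only finitely many output symbols change, and*
$$\Delta:=\sum_{i\in\mathbb Z}\big(g_i(Z)-g_i(Z^*)\big)=0.$$

**Proof:** a) Let $A$ be the event that the windows of the sites $0,\dots,n$ lie in $[-d,n+d]$. Then $\Pr(A^c)\le\delta_d$, and $\delta_d\to0$. The event $A$, and $Y_0^n$ on it, are determined by $Z_{-d}^{n+d}$. Hence
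$$\mathbb E_P\Big[1_A\,\frac{dQ}{dP}(X_{-d}^{n+d})\,\frac{d\tilde P}{d\tilde Q}(Y_0^n)\Big]=\mathbb E_Q\Big[1_A\,\frac{d\tilde P}{d\tilde Q}(Y_0^n)\Big]\le1.$$
The logarithm of the product of the two ratios is $-S_{0,n}$, up to boundary terms that are bounded for fixed $d$. Markov's inequality gives tightness. Since $S_{0,n}/n\to D-\tilde D$, we obtain $\tilde D\le D$.

b) Now $S_{0,n}$ is the difference of two centered bounded additive functionals of uniformly ergodic chains. Thus $S_{0,n}/\sqrt n$ has mean zero and is bounded in $L^4$. By a), its negative part tends to zero in probability. It therefore tends to zero in $L^1$, and by interpolation
$$\mathbb E\,S_{0,n}^2=o(n). \tag{4}$$

An output symbol can change only if its window meets $[1,n-1]$. The expected number of such sites is finite, so the series defining $\Delta$ converges absolutely in $L^1$.

Fix $M>n$ and let $I_j=[(2j-1)M,(2j+1)M]$. Let $\mathcal V$ be generated by the values of $Z$ at the endpoints of these intervals. Given $\mathcal V$, the blocks $Z_{I_j}$ are independent. Let $Z^j$ be $Z$ resampled on $2jM+[1,n-1]$. Put $S=S_{0,2Mr}$ and $\psi_j(Z)=\mathbb E[S\mid\mathcal V,Z_{I_j}]$. By orthogonality,
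$$\mathbb ES^2\ge\sum_j\mathbb E\big(\psi_j-\mathbb E[S\mid\mathcal V]\big)^2\ge\frac14\sum_j\mathbb E\big(\psi_j(Z)-\psi_j(Z^j)\big)^2.$$
The last difference equals $\mathbb E[S(Z)-S(Z^j)\mid\mathcal V,Z_{I_j},Z^j_{I_j}]$. By Jensen's inequality, its $L^2$ norm is at least
$$\mathbb E\,\Big|\mathbb E\big[S(Z)-S(Z^j)\mid Z_{I_j},Z^j_{I_j}\big]\Big|.$$
As $r\to\infty$, this converges to $\mathbb E|\mathbb E[\Delta\mid Z_{I_0},Z^*_{I_0}]|$, uniformly for $r/3\le j\le2r/3$. By (4), the limit is zero. Letting $M\to\infty$ gives $\Delta=0$ by martingale convergence. ∎

**Theorem 1 (Invariance).** *Let a channel with $\mathbb EN<\infty$ convert a regular problem $\mathcal T$ into a regular problem $\tilde{\mathcal T}$ with $\tilde D=D$. Then $\tilde\lambda(t)\ge\lambda(t)$ for all real $t$. Consequently, equivalent regular problems have $\lambda=\tilde\lambda$, and hence the same forward cutoff rates.*

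**Proof:** Let $\mathcal O_n$ be generated by the $Z_i$ with $i\notin[1,n-1]$. Let $B_n$ be the event that no site $i\le-d$ or $i\ge n+d$ has a window meeting $[1,n-1]$. Then $B_n\in\mathcal O_n$ and $\Pr(B_n^c)\le\delta_d$. On $B_n$, resampling leaves the outputs at these sites unchanged. Lemma 1 b) therefore gives
$$\text{on }B_n,\quad S_{-d,n+d},\ Y_{-d}\text{ and }Y_{n+d}\text{ are a.s. determined by }\mathcal O_n. \tag{5}$$

Fix $d$ with $\delta_d<1/4$, and fix $\epsilon>0$. By the law of large numbers, $B_n\cap\{|S_{-d,n+d}|\le\epsilon n\}$ has probability at least $1/2$ for large $n$. By (5), this event belongs to $\mathcal O_n$. On it, $|\ell_n-\tilde\ell_n|\le\epsilon n+C$.

For $n\ge m$, (2) gives
$$\mathbb E[e^{(t-1)\ell_n}\mid\mathcal O_n]=\frac{dA_t^n(X_0,\cdot)}{dA_1^n(X_0,\cdot)}(X_n)\ge K^{-C}\lambda(t)^n.$$
Therefore
$$K^C\tilde\lambda(t)^n\ge\mathbb E\,e^{(t-1)\tilde\ell_n}\ge K^{-C}e^{-|t-1|\epsilon n}\lambda(t)^n.$$
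Take $n$th roots, and let $n\to\infty$ and then $\epsilon\to0$.

For equivalent problems, Lemma 1 a) in both directions gives $D=\tilde D$. The inequality just proved then holds in both directions. ∎

## 4 Renewal Formulation of the Testing Problem

In this section and the next, $\mathcal T$ and $\tilde{\mathcal T}$ are regular and nonsingular unless otherwise stated. Choose $W$ with $W\ge1+2b+mb$ for both problems. Fix a $C^2$ probability density $\varphi$ that is positive on $(-W,W)$ and zero elsewhere. The following construction is made for each problem.

**Lemma 2** *There are $a\ge2$, $s_0\in\mathbb R$ and $\varepsilon_0>0$ such that, for every initial state $x$,*
$$Q_x(X_a\in dy,\ \ell_a\in ds)\ge\varepsilon_0\,\pi_Q(dy)\,1\{|s-s_0|\le W+2\}\,ds. \tag{6}$$

The proof is in Appendix A. Put $\varepsilon=\varepsilon_0/\max(e,\|\varphi\|_\infty)$.

**Markers.** Attach an independent fair bit to each time. Call $[i,i+a]$ a *slot* if the bits at $i+1,\dots,i+a$ read $10\cdots0$. Distinct slots have disjoint interiors. Declare a slot a *marker* with probability equal to the density of $\varepsilon\pi_Q(dy)\varphi(s-s_0)ds$ with respect to the left side of (6), evaluated at $(x,y,s)=(X_i,X_{i+a},\ell_{i,i+a})$. This rule does not use the hypothesis.

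Delete the interior symbols of every marker, and record its log-likelihood ratio $s$ instead. Given the past of a slot, acceptance with values $(y,s)$ has law $\varepsilon\pi_Q(dy)\varphi(s-s_0)ds$ under $Q$, and $e^s$ times this law under $P$. Under either hypothesis, the last symbol of a marker thus has law $\pi_Q$ and is independent of all earlier retained data, including $s$. The deleted symbols can be restored from their conditional law given $(x,y,s)$. That law is the same under both hypotheses.

**Cycles.** Cut the retained data at the right ends of the markers, assigning each end symbol to the next piece. The pieces, called *cycles*, are i.i.d. under both hypotheses. The *type* of a cycle is $v=(n,s)$, where $n$ is its length and $s$ its total log-likelihood ratio. The law of a cycle under $P$ is $e^s$ times its law under $Q$. Let $f$ be the law of the type under $Q$. It is supported on $|s|\le bn$.

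**Notation for measures.** We use signed measures on $\{0,1,\dots\}\times\mathbb R$ that are finite at each length $n$. Products denote convolutions. If $\nu$ vanishes at length $0$, then $(1-\nu)^{-1}=\sum_j\nu^j$. We regard $\varphi$ as a measure at length $0$. A multiple $\nu$ of $\varphi$ has a continuous density, written $\nu(v)$.

The *tilt* $\nu_t=\lambda(t)^{-n}e^{ts}\nu$ respects products. We write $\|\nu\|$ for total variation, $\hat\nu(\zeta)=\int e^{\zeta\cdot v}d\nu$, and $\Theta=[-\pi,\pi]\times\mathbb R$.

Put $w=2^{-a}\varepsilon\,\delta_{(a,s_0)}\varphi$. Computing the probability that a marker ends at a given time yields
$$G:=(1-f)^{-1}=1+w\sum_{n\ge0}\operatorname{Law}_Q(n,\ell_n). \tag{7}$$

**Lemma 3** *For every real $t$, the following hold.*

*a) $f\ge w^k$ for all $k\ge1$, and $K^{-C}\le\|w_t\|\le K^{-1}$.*

*b) $f_t$ is a probability measure with $\int\exp(|v|/K^C)\,df_t\le K^C$. In particular, $G_t$ has mass at most one at each length.*

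*c) $f_t\ge K^{-C}\nu_0$, where $\nu_0$ is a fixed, compactly supported probability measure on the lengths $a$ and $a+1$. It has nonsingular covariance, and $|\hat\nu_0(i\theta)|\le1-C^{-1}\min(1,|\theta|^2)$ on $\Theta$.*

*d) $\Lambda$ is real analytic, and the mean of $f_t$ is proportional to $(1,\Lambda'(t))$.*

The proof is in Appendix A. The next bound holds even when $n$ is far below the mixing time of the tilted source.

**Lemma 4** *For all $n\ge1$ and all real $t$,*
$$(\varphi^2G)_t\big(n+m+a,\ n\Lambda'(t)+s_0\big)\ge(Kn)^{-C}.$$

**Proof:** Let $M_n=\lambda(t)^{-n}e^{t\ell_n}Q$, a measure on paths of $n$ steps. Its mass lies between $K^{-C}$ and $K^C$. From (1), (2) and stationarity we have:

(i) The marginal of $M_{n'}$ on any $n$ consecutive steps is at most $K^CM_n$.

(ii) The marginal of $M_{j+m+j'}$ on its first $j$ and last $j'$ steps is at least $K^{-C}M_j\otimes M_{j'}$.

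Put $\sigma=n\Lambda'(t)$. Under the normalized measure $M_{rn}$, the mean of $\ell_{rn}/r$ tends to $\sigma$ as $r\to\infty$. This is convergence of the derivatives of convex functions to the derivative of their differentiable limit.

For large $r$, average the laws of the log-likelihood ratios of the $r$ consecutive blocks. The result is a law on $[-bn,bn]$ with mean within $1/2$ of $\sigma$. It gives mass at least $1/(4bn+2)$ to each of $[\sigma-1,\infty)$ and $(-\infty,\sigma+1]$. By (i),
$$M_n\{\ell_n\ge\sigma-1\}\ge(Kn)^{-C},\qquad M_n\{\ell_n\le\sigma+1\}\ge(Kn)^{-C}.$$

Take a path $x$ from the first set and a path $y$ from the second. As $j$ runs from $0$ to $n$, the sum $\ell_{0,j}(x)+\ell_{j,n}(y)$ moves from at most $\sigma+1$ to at least $\sigma-1$, in steps of size at most $2b$. It is thus within $1+2b$ of $\sigma$ for some $j$.

By the pigeonhole principle and (i), there is a $j$ for which $M_j\otimes M_{n-j}$ gives mass at least $(Kn)^{-C}$ to pairs whose total log-likelihood ratio is within $1+2b$ of $\sigma$. Joining the pair by (ii) gives
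$$M_{n+m}\{|\ell_{n+m}-\sigma|\le W\}\ge(Kn)^{-C}.$$
The lemma follows from (7), since $\varphi^3$ is bounded below on $[-W,W]$. ∎

If $\lambda=\tilde\lambda$, the dominant singularities of the two renewal measures cancel in their quotient
$$H=(1-f)\tilde G.$$

**Lemma 5** *If $\lambda=\tilde\lambda$, then for all real $t$,*
$$\int\exp(|v|/K^C)\,d|(\varphi H)_t|\le K^C,\qquad\int d(\varphi H)_t\ge K^{-C}.$$

**Proof:** Let $h$ and $\tilde h$ be the transforms of $f_t$ and $\tilde f_t$. By Lemma 3 b), they are holomorphic for $|\operatorname{Re}\zeta|\le K^{-C}$, where their derivatives of order at most two are bounded by $K^C$. At $0$, both equal $1$ and have $\zeta_1$-derivative at least $1$.

Choose $\rho_1$, and then $\rho_2$, as sufficiently large negative powers of $K$. On the polydisc $\Omega=\{|\zeta_1|\le\rho_1,\ |\zeta_2|\le\rho_2\}$, the real parts of $\partial_1h$ and $\partial_1\tilde h$ are then at least $1/2$. By Rouché's theorem, each of $h=1$ and $\tilde h=1$ has exactly one solution $\zeta_1$ for each $\zeta_2$, and these solutions are holomorphic in $\zeta_2$.

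For real $\zeta_2$, both solutions equal $\Lambda(t)-\Lambda(t+\zeta_2)$, by Lemma 3 b). They therefore coincide; call them $r(\zeta_2)$. On $\Omega$,
$$|1-h|\le K^C|\zeta_1-r(\zeta_2)|,\qquad|1-\tilde h|\ge\tfrac12|\zeta_1-r(\zeta_2)|.$$
Thus $(1-h)/(1-\tilde h)$ is holomorphic in $\zeta_1$ and bounded by $K^C$ there. Its value at $0$ is $\partial_1h(0)/\partial_1\tilde h(0)\ge K^{-C}$.

Now consider points $(x+i\theta_1,i\theta_2)$ outside $\Omega$, with $\theta\in\Theta$. Lemma 3 c) and the derivative bounds give $|1-\tilde h|\ge K^{-C}$ at these points whenever $|x|\le\delta$, for a sufficiently small $\delta=K^{-C}$.

For each real $\theta_2$, the quotient is therefore holomorphic in $z=e^{\zeta_1}$ and bounded by $K^C$ on $|z|\le e^\delta$. By Cauchy's estimate, the part of $H_t$ at length $n$ has Fourier transform bounded by $K^Ce^{-\delta n}$. The Fourier transform of $\varphi_t$ is bounded by $K^C/(1+\theta_2^2)$. Inversion gives
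$$|(\varphi H)_t(n,s)|\le K^Ce^{-\delta n}.$$
This density vanishes for $|s|>C(n+1)$, which proves the first inequality. Its total mass is $\|\varphi_t\|$ times the value of the quotient at $0$, which proves the second. ∎

## 5 Completeness of the $\beta$-Cutoff Rates

Assume for the next lemma that $\lambda=\tilde\lambda$. Both $w$ and $\tilde w$ are multiples of translates of $\varphi$. By Lemma 3 a), we can therefore fix an integer $q$ such that
$$\tilde w^q=w\mu,$$
where $\mu$ is a positive, compactly supported measure at a positive length, and $\|\mu_t\|\le K^{-1}$ for all $t$. For $k\ge2$, define
$$u=w^k\le f,\qquad\tilde u=\tilde w^{qk}=u\mu^k\le\tilde f,\qquad\Gamma=(1-f+u)^{-1}.$$

**Lemma 6** *If $\lambda=\tilde\lambda$, then for all sufficiently large $k$,*
$$0\le\tilde uH\Gamma\le u\Gamma. \tag{8}$$

**Proof:** Both $u$ and $\tilde u$ are $\varphi^2$ times a positive measure. It suffices to show that
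$$(\varphi^2\Phi\Gamma)(v)\ge0\quad\text{for all }v=(n,s), \tag{9}$$
for $\Phi=H$ and for $\Phi=1-\mu^kH$. Every lower bound imposed on $k$ below is independent of $v$ and $t$.

*1. Short or extreme types.* We have $0\le\Gamma\le G$ and $(1-f)\Gamma=1-u\Gamma$. It follows that
$$\tilde G-uG\tilde G\le H\Gamma\le\tilde G,\qquad\Gamma\ge G-uG^2.$$
Hence $\Phi\Gamma\ge G^\sharp-B$, where in the two cases
$$(G^\sharp,B)=(\tilde G,\ uG\tilde G)\qquad\text{and}\qquad(G^\sharp,B)=(G,\ uG^2+\mu^k\tilde G).$$
By Lemma 3, for every $t$,
$$(\varphi^2B)_t(v)\le(n+2)K^{C-k}. \tag{10}$$

If $(\varphi^2B)(v)=0$, then (9) holds. Otherwise $n\ge k$. Put
$$v^\flat=(n_1,s_1)=v-(m+a,s_0),$$
using the constants of the problem to which $G^\sharp$ belongs. For large $k$, we have $n_1\ge n/2$, and (10) implies that $ts_1-n_1\Lambda(t)\to-\infty$ as $|t|\to\infty$. Fix a maximizer $t$ of this function. Then $s_1=n_1\Lambda'(t)$, and Lemma 4 gives
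$$(\varphi^2G^\sharp)_t(v)\ge(Kn)^{-C}.$$
Comparing with (10), we find a constant $C_1$ such that (9) holds whenever $K^k\ge(Kn)^{C_1}$. We may therefore assume that
$$n>K^{k/C_1-1}. \tag{11}$$

*2. Adjusting the tilt.* Let $\rho=K^{-C_2}$. Choose $C_2$, independently of $k$, so large that the following hold for all real $\eta$ with $|\eta|\le\rho$:

- Weighting by $e^{\eta\cdot v}$ preserves the exponential moment bound of Lemma 3 b) and both bounds of Lemma 5, with a new $C$.
- Weighting by $e^{2\rho|v|}$ multiplies the masses of $w_t$ and $\mu_t$ by at most $e^{1/2}$.
- $|\eta\cdot v|\le1$ on the support of $\nu_0$.

In particular, the weighted masses of $u_t$ and $\mu_t^k$ are at most $K^{-k/2}$.

Let $\Psi$ be the transform of the positive measure $(f-u)_t$, so that $\Psi(0)<1$. By Lemma 3 d), the mean of $f_t$ is a positive multiple of $v^\flat$. Use $e^x\ge1+x$ everywhere, and $e^x\ge1+x+x^2/3$ for $|x|\le1$. Lemma 3 c) then gives, for $|\eta|=\rho$, $\eta\cdot v^\flat\ge0$ and large $k$,
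$$\Psi(\eta)\ge1+K^{-C}\rho^2-K^{-k/2}>1.$$
Thus the maximum of $\eta\cdot v^\flat$ over $\{|\eta|\le\rho,\ \Psi(\eta)\le1\}$ is attained in the open ball. At a maximizer $\eta$, we have $\Psi(\eta)=1$, and $\nabla\Psi(\eta)$ is proportional to $v^\flat$. Consequently
$$p=e^{\eta\cdot v}(f-u)_t$$
is a probability measure whose mean $\bar v$ satisfies $v^\flat=r\bar v$, with $r\ge nK^{-C}$.

*3. Long types.* We apply Lemma 7 of Appendix B to $p$, to the normalization $\kappa$ of $e^{\eta\cdot v}\varphi_t$, and to $\xi=e^{\eta\cdot v}(\varphi\Phi)_t$. Its hypotheses hold with $L=K^{C_3}$, where $C_3$ is independent of $k$:

- The exponential moments are bounded by the choice of $\rho$, and $\hat\kappa$ decays because $\varphi$ is $C^2$ with compact support.
- The measure $u$ lies at length $ka>a+1$, so $p\ge K^{-C}\nu_0$. This bounds $\hat p$.
- For $\Phi=H$, the total mass of $\xi$ is at least $K^{-C}$ by Lemma 5 and the choice of $\rho$. For $\Phi=1-\mu^kH$, it is at least $K^{-C}-K^{C-k/2}$, which suffices for large $k$.
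- $|v-r\bar v|=|v-v^\flat|\le C$.

By (11), $r$ exceeds any prescribed power of $L$ once $k$ is large. Lemma 7 gives $\sum_j(\kappa\xi p^j)(v)>0$. This sum is a positive multiple of $(\varphi^2\Phi\Gamma)(v)$, which proves (9). ∎

**Theorem 2 (Classification by the cutoff rates).** *For regular nonsingular problems $\mathcal T$ and $\tilde{\mathcal T}$, the following statements are equivalent.*

*a) Their forward $\beta$-cutoff rates agree on a nonempty open interval of $\beta<0$.*

*b) $\lambda(t)=\tilde\lambda(t)$ for all real $t$.*

*c) The problems are equivalent.*

*d) Each is converted into the other by a finitary channel whose window has an exponential tail under both hypotheses.*

**Proof:**

*1. Converse part.* Clearly d) implies c). Theorem 1 shows that c) implies b), and (3) shows that b) implies a).

*2. Forward part.* By (3) and Lemma 3 d), a) implies b). We prove that b) implies d).

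Consider i.i.d. pieces with type law $\gamma$ under the alternative, and let $0\ne\nu\le\gamma$ be a positive measure. Select each piece independently with probability $d\nu/d\gamma$, evaluated at its type. Merge every selected piece with the run of unselected pieces preceding it. The merged pieces are i.i.d., with type law
$$\nu\sum_{j\ge0}(\gamma-\nu)^j=\frac{\nu}{1-\gamma+\nu}. \tag{12}$$
This operation does not use the hypothesis. It preserves the property that the null law of a piece is $e^s$ times its alternative law.

Fix $k$ as in Lemma 6. Apply the operation to the cycles of $\mathcal T$ with $\nu=u$. This gives pieces with type law $F=u\Gamma$. By (8), we may apply it again with
$$\nu=T:=\tilde uH\Gamma=\tilde u\tilde G(1-F).$$
Call the resulting pieces *supercycles*. Their type law is
$$\frac{T}{1-F+T}=\frac{\tilde u\tilde G}{1+\tilde u\tilde G}=\frac{\tilde u}{1-\tilde f+\tilde u}. \tag{13}$$

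Define the supercycles of $\tilde{\mathcal T}$ by applying the operation once, with $\nu=\tilde u$. By (12), their type law is also (13). Under the null hypothesis, both laws are multiplied by $e^s$. Under each hypothesis, the boundaries and types of the supercycles therefore form the same stationary marked renewal process in the two problems.

The channel from $\mathcal T$ to $\tilde{\mathcal T}$ works in three steps:

1. Find the supercycles of the input.
2. Replace each, independently, by a supercycle of $\tilde{\mathcal T}$ drawn from its conditional law given the same type.
3. Restore the deleted marker interiors.

The conditional laws in steps 2 and 3 do not depend on the hypothesis. The output therefore has exactly the required law under both hypotheses. Random choices concerning a piece use the auxiliary randomness at one of its endpoints, so the channel is stationary.

To produce $Y_0$, it suffices to know the supercycle containing time $0$ and the next one. Their boundaries can be verified by reading them and the three preceding supercycles. Let $N$ be the least radius at which this verification is complete.

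By Lemma 3 b) at $t=0,1$, cycle lengths have an exponential moment under both hypotheses. Since $(\tilde f-\tilde u)_t$ has mass less than one, (13) shows that supercycle lengths do too. Hence $N$ has an exponential tail. The same three steps, with the problems exchanged, give the reverse channel. ∎

Write $\mathcal T\otimes\mathcal C$ for the problem of observing independent sources from $\mathcal T$ and $\mathcal C$ under a common hypothesis.

**Corollary 1** *Let $\mathcal T$ and $\tilde{\mathcal T}$ be regular, but possibly singular. Let $\mathcal C$ be any memoryless problem whose log-likelihood ratio is bounded and has a density. Then $\mathcal T$ and $\tilde{\mathcal T}$ have the same forward cutoff rates on an open interval if and only if $\mathcal T\otimes\mathcal C$ and $\tilde{\mathcal T}\otimes\mathcal C$ are equivalent. In that case the windows can be given exponential tails.*

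**Proof:** Both products are regular. They are nonsingular because, given the symbols at times $0$ and $2$, the symbol of $\mathcal C$ at time $1$ contributes an independent term with a density. Since $\Lambda$ is additive over products, Theorem 2 applies. ∎

**Observations:**

**A.** The problem $\mathcal C$ can be arbitrarily weak. For instance, test the density $1+\epsilon(2x-1)$ against the uniform density on $[0,1]$, for any $0<\epsilon<1$.

**B.** Under the conditions of Theorem 2 d), every test on $n$ symbols of one problem can be run on the other with exactly the same two error probabilities. The number of extra symbols read has an exponential tail, uniformly in $n$, by the union bound in Lemma 1 a).

**C.** Since $\Lambda$ is finite and analytic, [1, Corollary 1] shows that the reverse cutoff rates are given by (3) for $0<\beta<1$. They can replace the forward rates in Theorem 2 a).

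## 6 Examples

**Example 1** *Unbounded windows are needed.* Let the alphabet be the circle, and let both alternatives be i.i.d. uniform. Under the null hypothesis of $\mathcal T$, the symbols are i.i.d. with density proportional to $e^{\cos x}$. Under that of $\tilde{\mathcal T}$, they form a stationary random walk whose steps have this density.

Both problems are regular. Both are nonsingular, because $\ell_2$ is almost surely a nonconstant analytic function of the middle symbol. For both, $\lambda(t)=I_0(t)/I_0(1)^t$, where $I_0$ is the modified Bessel function. They are therefore equivalent.

Taking differences converts the walk into the memoryless source. In the other direction, no bounded window suffices. Such a channel would make $Y_0$ and $Y_n$ independent and uniform for large $n$, whereas the walk has $\mathbb E\,e^{i(Y_n-Y_0)}\ne0$.

**Example 2** *Two records or one fast record.* Let $\mathcal T$ be regular and nonsingular. Let $\mathcal T^{[2]}$ be the problem with symbols $(X_{2i-1},X_{2i})$. Both $\mathcal T^{[2]}$ and $\mathcal T\otimes\mathcal T$ are regular and nonsingular, and both have growth rate $\lambda(t)^2$. They are equivalent by Theorem 2.

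**Example 3** *Nonsingularity cannot be dropped.* Let $\mathcal T$ test i.i.d. bits with parameter $p$ against parameter $q$, where $0<q<p<1$. Let $\tilde{\mathcal T}$ test symmetric binary Markov chains with flip probabilities $p$ and $q$. Both problems are regular, with
$$\lambda(t)=p^tq^{1-t}+(1-p)^t(1-q)^{1-t}.$$
Changing one input bit changes the log-likelihood ratio by $\pm\delta$, where $\delta=\log\frac{p(1-q)}{q(1-p)}$. Changing finitely many output symbols changes the number of flips by an even integer, and so changes the output log-likelihood ratio by a multiple of $2\delta$. By Lemma 1 b), no channel with finite mean window converts $\mathcal T$ into $\tilde{\mathcal T}$.

**Example 4** *Regularity cannot be dropped.* Let $\mathcal G$ test the stationary autoregression $X_i=\frac12X_{i-1}+V_i$ against $X_i=V_i$, with $V_i$ i.i.d. standard Gaussian. The nonsingular problems $\mathcal G^{[2]}$ and $\mathcal G\otimes\mathcal G$ have equal forward cutoff rates and equal $D$, namely twice those of $\mathcal G$. We show that no channel with $\mathbb E_PN^2<\infty$ converts the first into the second.

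Suppose that one does. The proofs of Lemma 1 and (5) still apply, with three changes:

- The boundary terms in part a) are tight instead of bounded.
- The $L^4$ bound is the usual one for quadratic forms in a Gaussian autoregression.
- The series for $\Delta$ is absolutely integrable because $\mathbb E[|g_0|(1+N_0+N_{-1})]<\infty$, by the Cauchy–Schwarz inequality.

At $t=-4/5$, the kernel $A_t$ of $\mathcal G$ has density
$$(2\pi)^{-1/2}\exp\Big\{-\tfrac15(x+y)^2-\tfrac3{10}(y^2-x^2)\Big\}.$$
It is conjugate to $\sqrt{5/2}$ times the kernel of a Gaussian random walk with sign changes. On compact sets, the density of $A_t^n$ is therefore of exact order $(5/2)^{n/2}n^{-1/2}$.

Fix a large $d$. By (5) and tightness, there are events $A_n\in\mathcal O_n$ of probability at least $1/2$ on which $S_{-d,n+d}\ge-C$. We may also require that $Y_{-d}$, $Y_{n+d}$ and the input symbols in $[-d,0]\cup[n,n+d]$ are bounded by $C$ on $A_n$. Since $t-1<0$,
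$$C\,(5/2)^nn^{-1}\ge\mathbb E_P\big[1_{A_n}e^{(t-1)\tilde\ell_{-d,n+d}}\big]\ge C^{-1}\mathbb E_P\big[1_{A_n}e^{(t-1)\ell_n}\big]\ge C^{-1}(5/2)^nn^{-1/2}.$$
The first bound uses the two independent output records. The last conditions on $\mathcal O_n$, as in Theorem 1. These inequalities fail for large $n$.

## 7 Conclusions

We showed that the $\beta$-cutoff rates classify regular nonsingular Markov testing problems under exact stationary conversion with windows of finite mean. When the rates agree, the two problems share a sufficient renewal process, and the windows can be given exponential tails. All regular problems, including those on finite alphabets, are classified in the same way once a weak continuous observation is attached.

Our results do not cover hidden Markov sources. Example 4 shows that further invariants appear for Gaussian autoregressions, at the order where the divergence rate ceases to be finite. Finding a complete set of invariants in these two settings is a natural next problem.

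## Appendix A: Properties of the Markers and of $f$

**Proof of Lemma 2:** Take $n$ as in Definition 1. Let $h_{x,y}$ be the density of the absolutely continuous part of the law of $\ell_n$ given $(X_0,X_n)=(x,y)$, truncated at $1$. It is a random element of the separable space $L^2(\mathbb R)$ and is nonzero with positive probability. Its law thus has a support point $h_0\ge0$ with $h_0\ne0$.

The function $h_0*h_0$ is continuous and not identically zero. By the Cauchy–Schwarz inequality, there are a set $\mathcal B$ of endpoint pairs of positive probability, an interval $J_0$ and $c_0>0$ such that
$$h_{x,y}*h_{x',y'}\ge c_01_{J_0}\qquad\text{for all }(x,y),(x',y')\in\mathcal B.$$

Place $2j$ stretches of $n$ steps, separated by gaps of $m$ steps. By (1), all their endpoint pairs lie in $\mathcal B$ with positive probability. Restricting the total log-likelihood ratio of the gaps to a suitable unit interval leaves an event $\mathcal E$ of positive probability.

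Given everything except their interiors, the stretches are independent. On $\mathcal E$, the law of their total log-likelihood ratio dominates the density $c_0^j1_{J_0}^{*j}$. For large $j$, the conditional law of the total over stretches and gaps therefore dominates $c_1>0$ times Lebesgue measure on a fixed interval of length $2W+4+4mb$.

Add $m$ steps at each end. They contribute at most $2mb$ in absolute value. By (1), for every initial state, $\mathcal E$ occurs with final state in $dy$ with measure at least $c^2Q(\mathcal E)\pi_Q(dy)$. This proves (6) with $\varepsilon_0=c_1c^2Q(\mathcal E)$. ∎

**Proof of Lemma 3:** Requiring the first $n$ bits of a cycle to be zero, and a marker to follow, gives
$$f\ge2^{-n}\,w\operatorname{Law}_Q(n,\ell_n)\qquad(n\ge0). \tag{14}$$

a) Take $n=(k-1)a$ in (14) and iterate (6) to get $f\ge w^k$. Next, (6) gives
$$\lambda(t)^a\ge\inf_xA_t^a(x,\mathcal X)\ge\varepsilon_0e^{ts_0+|t|(W+1)}.$$
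Hence $\|w_t\|\le(\varepsilon/\varepsilon_0)e^{-|t|}\le K^{-1}$. The lower bound follows from compact support and $|\Lambda(t)|\le b|t|$.

b) By (2) and (7), the mass of $G_t$ at each length $n\ge a$ lies between $K^{-C}$ and $K^C$. Its generating function thus converges for $0<z<1$ and diverges at $z=1$. Since $G_t=\sum_jf_t^j$, this forces $\|f_t\|=1$.

Start a cycle at time $0$, weight the first $n$ steps by $e^{t\ell_n}$, and normalize. Let $(j+1)a<n$. Given the past up to time $ja$, the interval $[ja,(j+1)a]$ is a marker with probability
$$\|w_t\|\,\lambda(t)^a\,\frac{\int A_t^{\,n-(j+1)a}(y,\mathcal X)\,\pi_Q(dy)}{A_t^{\,n-ja}(X_{ja},\mathcal X)}\ge K^{-C}.$$
If the cycle has length $n$, none of these intervals is a marker. The mass of $f_t$ at length $n$ is therefore at most $K^C(1-K^{-C})^{n/a-1}$. Together with $|s|\le bn$, this gives the moment bound.

c) Let $\nu_0$ be the normalized sum of the right sides of (14) for $n=0,1$. It has a density at two consecutive lengths. Its covariance is thus nonsingular, and $|\hat\nu_0(i\theta)|$ is less than one on $\Theta\setminus\{0\}$ and tends to zero at infinity. These facts give the stated bound.

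d) By b), $\hat f_t\big(\Lambda(t)-\Lambda(t+x),\,x\big)=1$ for real $x$. The analytic implicit function theorem shows that $\Lambda$ is analytic. Differentiating at $x=0$ gives the direction of the mean. ∎

## Appendix B: A Uniform Renewal Estimate

**Lemma 7** *There is an absolute constant $A$ with the following property. Let $L\ge2$. Let $p$ be a probability measure on $\{1,2,\dots\}\times\mathbb R$ with mean $\bar v$, let $\xi$ be a signed measure, and let $\kappa$ be a probability density at length $0$. Suppose that*
$$\int e^{|v|/L}\,d(p+|\xi|+\kappa)\le L,\qquad\hat\xi(0)\ge1/L,$$
*and that, on $\Theta$,*
$$|\hat p(i\theta)|\le e^{-\min(1,|\theta|^2)/L},\qquad|\hat\kappa(i\theta)|\le\frac{L}{1+\theta_2^2}.$$
*If $|v-r\bar v|\le L$ for some real $r\ge L^A$, then $\sum_{j\ge0}(\kappa\xi p^j)(v)>0$.*

**Proof:** Here $C$ is absolute. Taking $A$ large makes $r$ large and makes every power $L^C$ below smaller than $r^{0.01}$. Put
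$$c_j=(\kappa\xi p^j)(v),\qquad b_j=(\kappa p^j)(v)=\frac1{4\pi^2}\int_\Theta e^{-i\theta\cdot v}\hat\kappa(i\theta)\hat p(i\theta)^j\,d\theta\ge0.$$
We have $|\hat\xi(i\theta)-\hat\xi(0)|\le L^C\min(1,|\theta|)$. Fourier inversion therefore gives
$$|c_j-\hat\xi(0)b_j|\le L^Cj^{-3/2}\qquad(j\ge1). \tag{15}$$

Suppose that $|j-r|\le r^{0.4}$. For $|\theta|\le r^{-0.45}$, with $\Sigma$ the covariance of $p$,
$$\log\hat p(i\theta)=i\theta\cdot\bar v-\tfrac12\theta^{\mathsf T}\Sigma\theta+O(L^C|\theta|^3),\qquad\hat\kappa(i\theta)=1+O(L^C|\theta|).$$
The integrand for $b_j$ then has argument $O(L^Cr^{-0.05})$, so its real part is at least half its modulus. That modulus is at least $1/2$ for $|\theta|\le L^{-C}r^{-1/2}$. The region $|\theta|>r^{-0.45}$ contributes at most $L^C\exp(-r^{0.1}/2L)$. Hence
$$b_j\ge L^{-C}r^{-1}\qquad(|j-r|\le r^{0.4}). \tag{16}$$

Suppose instead that $|j-r|>r^{0.6}$. Since $\bar v_1\ge1$, the length coordinates of $v$ and $j\bar v$ differ by at least $|j-r|/2$. Use $\|\kappa\|_\infty\le L$, the exponential moment of $\xi$, and Bernstein's inequality for $p^j$. They give
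$$|c_j|\le L^C\exp\Big(-\frac{(j-r)^2}{L^C(j+r)}\Big).$$
These terms sum to at most $r^{-2}$.

Finally, sum (15) over $|j-r|\le r^{0.6}$, and use (16) and $b_j\ge0$:
$$\sum_jc_j\ge L^{-C}r^{-0.6}-L^Cr^{-0.9}-r^{-2}>0.\qquad∎$$
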